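\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Persistence Identifies the Joint Distribution of\\ Potential Outcomes in Event Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the persistence of treatment effects point identifies the joint distribution of treated and untreated outcomes in a short panel. We use no rank invariance, no independence between effects and outcome shocks, and no instrument for treatment. Units may choose their adoption date knowing their fixed effect, their current shock, and their own gain. In the dynamic linear model of Botosaru and Liu with autoregressive effects, and under rank and nondegeneracy conditions, the joint law of the two outcome paths is identified if and only if the effect process has no root at zero or one. We then remove linearity and additive fixed effects. With discrete outcomes and finitely many latent types, identification is global for almost every law of motion, whatever the dependence between the potential outcomes at adoption. The joint law is then estimable at the root-$N$ rate, and empirical Bayes estimates of unit-level effects have bounded total regret.
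\end{abstract}

\section{Introduction}

Event studies are increasingly asked to deliver more than an average. One would like to know how many units a policy harms, whether it helps those who would otherwise have fared worst, and how each unit's response evolves. \citet{BL25} address these questions with the model
\[
Y_{it}=\rho_Y Y_{i,t-1}+\alpha_i+\gamma_t+\sum_{j\ge0}D_{it}^j\delta_{ij}+U_{it},
\qquad
\delta_{ij}=\rho_\delta\delta_{i,j-1}+\varepsilon_{ij},
\]
where $D_{it}^j$ indicates that unit $i$ adopted the treatment $j$ periods before $t$. They recover the distribution of the effects by deconvolution and estimate unit-level effects by empirical Bayes. The autoregression for $\delta_{ij}$ is introduced to reduce dimension.

Two assumptions carry that analysis. The first is that effects are independent of the shocks $U_{it}$. This fixes the dependence between treated and untreated outcomes, which is exactly what a randomized trial cannot reveal. It fails for any policy that insures against bad shocks. The second is that adoption does not respond to the shocks. This fails when workers enter training after a fall in earnings \citep{A78}.

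In this paper, we show that both assumptions can be dropped. An effect and a shock that arrive together cannot be separated at that date. They propagate differently, however, so later outcomes measure how the initial change was split between them. Untreated periods tell us how to read this measurement. We develop the idea in three theorems. In each, adoption is a stopping time, and the potential outcomes may be dependent at adoption and at every later date.

First, we settle the linear model with AR($p$) effects and unknown shock distributions (Theorem \ref{thm:linear}). If the effect process has no root at zero or one, a rank condition and $2p+2$ periods after adoption identify the joint law of the adoption date, the fixed effect, and both potential outcome paths. If it has such a root, every member of an explicit family of couplings fits the data.

Second, we show that linearity is not the source of the result (Theorem \ref{thm:general}). The outcome equation and the law of motion of the effects may be unknown, nonlinear, and nonseparable in the fixed effect. The two root conditions become injectivity and ergodicity of a transition operator, and we add completeness and bridge conditions of the kind used with proxy variables.

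Third, for discrete outcomes and finitely many latent types, we derive these conditions from primitives (Theorem \ref{thm:generic}). Identification holds for almost every law of motion. The exceptional set does not depend on the adoption rule or on the dependence at adoption, and no regularity is asked of competing structures. For a binary outcome, this identifies the share of treated units harmed on impact.

The identifying restriction is that the effect and the outcome form a time-homogeneous Markov process, given the fixed effect. This is a restriction on counterfactuals, but it concerns their evolution and has testable implications. In exchange, independent effects and exogenous timing become hypotheses that can be tested.

\paragraph{Related literature.}
Marginal distributions only bound the distribution of treatment effects \citep{HSC97,FP10}, and \citet{C21} tightens the bounds with panel data. Point identification has rested on restrictions on the dependence itself; see \citet{AH07}. These include rank invariance or independent gains \citep{HSC97}, independence given latent factors \citep{CHH03,HN07}, independence of random coefficients and errors \citep{AB12,BL25,BL26}, and rank stickiness \citep{L26}. Another route uses auxiliary variables: proxies for the response type \citep{SK21}, or a variable that is independent of the treated outcome given the untreated one \citep{WM25,SM25}. We use only outcomes and adoption dates.

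Recent work on short panels relaxes parallel trends. \citet{I26} identifies average and quantile effects with nonseparable heterogeneity, and obtains a lower bound on the variance of individual effects. \citet{T26} identifies average effects under heterogeneous persistence when timing does not respond to transitory shocks. \citet{AK26} study event studies with discrete outcomes and latent types. To our knowledge, the dynamics of treatment effects have not previously been shown to identify the dependence between potential outcomes.

Several of our tools are borrowed. \citet{MNZ03} show that autoregressive structure can identify the correlation between trend and cycle innovations, and \citet{B18} identifies linear factor models with dependent factors. Our linear argument is in that tradition, and uses the moment condition of \citet{AH82} and the lemma of \citet{K67}. Bridge functions come from \citet{MGT18}, and their use with panel histories from \citet{D18}. Factoring the matrix of past against future outcomes is standard for hidden Markov models \citep{AMR09,HKZ12,HS12}. That factorization determines a hidden state only up to a change of coordinates. The new step is to determine the coordinate that equals the counterfactual outcome.

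Section \ref{sec:linear} treats the linear model and Section \ref{sec:general} the nonseparable one. Section \ref{sec:est} covers estimation, Section \ref{sec:tests} discusses tests and limitations, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{Linear model and identification}\label{sec:linear}

Units are i.i.d., so we drop the index $i$ until Section \ref{sec:est}.

\subsection{Importance of dependence between effects and shocks}

Take the model of the introduction with a common adoption date $t_0$, no time effects, and standard normal $U_t$. Compare two populations. In the first, $\delta_0=1$ for everyone. In the second,
\[
\delta_0=1-U_{t_0}+\nu,
\]
where $\nu$ is an independent standard normal variable. In both, $\delta_0+U_{t_0}$ is $\mathcal N(1,1)$ and independent of the past. The data through $t_0$ therefore have the same law. Independence and rank invariance would each lead to the conclusion that no one is harmed. In the second population, the share harmed is $\Phi(-1/\sqrt2)\approx24\%$.

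Later outcomes distinguish the two. With $Z_t=Y_t-\rho_YY_{t-1}$,
\[
\Cov\left(Z_{t_0+1}-Z_{t_0+2},\,Z_{t_0}-Z_{t_0-1}\right)
=\rho_\delta(1-\rho_\delta)\Cov(\delta_0,\delta_0+U_{t_0}).
\]
This equals $0$ in the first population and $\rho_\delta(1-\rho_\delta)$ in the second. The contrast disappears when the effect is as transitory as the shock or as permanent as the fixed effect.

\subsection{Dynamic panel with dependent effects and endogenous timing}

Periods are $t=0,\dots,T$. The adoption date $\tau$ takes values in $\{t_0,\dots,t_1\}\cup\{\infty\}$, and $T=t_1+J$. We observe $(\tau,Y_{0:T})$, and some units are treated. A \emph{cohort} is a finite value of $\tau$ with positive probability. Throughout the paper, $(\F_t)$ is a filtration such that
\[
(Y_0,\alpha)\text{ is $\F_0$-measurable},\qquad Y_t\text{ is $\F_t$-measurable},\qquad \{\tau=t\}\in\F_t .
\]
For a given $p\ge1$, the linear model is
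\begin{align}
Y_t&=\rho_YY_{t-1}+\alpha+\gamma_t+\delta_{t-\tau}\1\{t\ge\tau\}+U_t,&&t\ge1,\label{eq:Y}\\
\delta_j&=\textstyle\sum_{k=1}^p\rho_{\delta k}\,\delta_{j-k}+\varepsilon_j,&&j\ge p.\label{eq:delta}
\end{align}
The outcome that a treated unit would have had without treatment is
\[
Y_t(\infty)=Y_t-\sum_{j=0}^{t-\tau}\rho_Y^{\,t-\tau-j}\delta_j .
\]

\begin{assumption}[Linear model]\label{as:linear}\leavevmode
\begin{enumerate}
\item[(a)] $U_t$ is $\F_t$-measurable, and its law given $\F_{t-1}$ is a fixed mean-zero law $F_U$.
\item[(b)] On $\{t\ge\tau+p\}$, the law of $(U_t,\varepsilon_{t-\tau})$ given $\F_{t-1}$ is a fixed mean-zero law $F_{U\varepsilon}$.
\item[(c)] $Y_0$, $\alpha$, the shocks, and the effects have finite moment generating functions near zero.
\item[(d)] $\gamma_1=0$. If $\P(\tau=\infty)=0$, then $\gamma_t=0$ for all $t$.
\end{enumerate}
\end{assumption}

We call any such specification a \emph{structure}. The copula of $F_{U\varepsilon}$ is unrestricted. The initial effects $\delta_0,\dots,\delta_{p-1}$ may depend in any way on $\alpha$ and on current and past shocks. The decision to adopt may depend on $\alpha$, on current and past shocks, and on the gain $\delta_0$. There is no overlap condition, so a deterministic Roy rule is allowed. The never-treated units in (d) may be selected in the same way.

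\subsection{Identification}

\begin{assumption}[Rank condition]\label{as:rank}\leavevmode
\begin{enumerate}
\item[(a)] $t_0\ge3$, and $\E[Y_1-Y_0\mid Y_0]$ is not constant.
\item[(b)] $J\ge2p+2$. For some cohort $g$, the constant $1$ and the variables $\E[\delta_j\mid Y_{0:g+p-1},\tau=g]$, $j=0,\dots,p-1$, are linearly independent.
\end{enumerate}
\end{assumption}

Part (a) is the usual relevance condition for $\rho_Y$. For $p=1$, part (b) says that outcomes up to adoption help to predict the initial effect. Under the independence and common timing of \citet{BL25}, this follows from $\Var(\delta_0)>0$.

The polynomial $z^p-\sum_k\rho_{\delta k}z^{p-k}$ has no root at zero or one precisely when
\begin{equation}\label{eq:roots}
\rho_{\delta p}\ne0\qquad\text{and}\qquad\kappa:=1-\sum_{k=1}^p\rho_{\delta k}\neq0 .
\end{equation}

\begin{theorem}[Identification in the linear model]\label{thm:linear}
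Let Assumption \ref{as:linear} hold.
\begin{enumerate}
\item[(i)] Suppose that Assumption \ref{as:rank} and \eqref{eq:roots} hold. Then $\rho_Y$, $(\rho_{\delta k})$, $(\gamma_t)$, $F_{U\varepsilon}$, and the joint law of
\[
\left(\tau,\ \alpha,\ U_{1:T},\ \delta_{0:T-\tau},\ Y_{0:T},\ Y_{0:T}(\infty)\right)
\]
are identified among all structures satisfying Assumption \ref{as:linear}.
\item[(ii)] Suppose that \eqref{eq:roots} fails. For treated units, put $R=U_\tau$ and $I=(\tau,Y_{0:\tau-1},\alpha)$ if $\rho_{\delta p}=0$. Otherwise put $R=\alpha$ and $I=(\tau,Y_{0:\tau-1},U_\tau)$. Every coupling of the conditional laws of $R$ and $Y_\tau$ given $I$ occurs in some observationally equivalent structure. If, with positive probability, both conditional laws are nondegenerate, then even $\Var(\delta_0\mid\tau<\infty)$ is not identified.
\end{enumerate}
\end{theorem}

To see the mechanism, take $p=1$ and $Z_t=Y_t-\rho_YY_{t-1}-\gamma_t$. After adoption,
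\[
Z_t-\rho_\delta Z_{t-1}=(1-\rho_\delta)\alpha+(U_t+\varepsilon_{t-\tau})-\rho_\delta U_{t-1}.
\]
Each shock appears once added to the effect innovation, and once more, a period later, without it. Since $F_U$ is known from untreated periods, this separates the two. At $t=\tau+1$ and $t=\tau+2$, the left side then measures $(\alpha,U_\tau)$ with independent noise of known law. That noise arrives after the adoption decision, so selection does not affect it.

\section{Nonseparable model and identification}\label{sec:general}

\subsection{Markov treatment effects}

The nonparametric counterpart of \eqref{eq:Y}--\eqref{eq:delta}, with $p=1$ and no time effects, is
\[
Y_t=\underbrace{\phi(Y_{t-1},\alpha,U_t)}_{X_t}+\delta_{t-\tau}\1\{t\ge\tau\},
\qquad
\delta_j=\psi(\delta_{j-1},Y_{\tau+j-1},\alpha,\varepsilon_j).
\]
The functions $\phi$ and $\psi$ are unknown, and the two shocks of a given period may be dependent. The latent $X_t$ is the outcome that the untreated mechanism produces from the actual lag. We work directly with transition kernels, and let outcomes and fixed effects take values in Polish spaces.

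\begin{assumption}[Nonseparable model]\label{as:markov}\leavevmode
\begin{enumerate}
\item[(a)] $X_t$ is $\F_t$-measurable, with law $P_\alpha(Y_{t-1},\cdot)$ given $\F_{t-1}$. For $t<\tau$, $Y_t=X_t$.
\item[(b)] On $\{\tau<t\}$, the law of $(X_t,Y_t)$ given $\F_{t-1}$ is $K_\alpha(X_{t-1},Y_{t-1};\cdot)$.
\end{enumerate}
\end{assumption}

Our target is the law of $(\tau,\alpha,X_{1:T},Y_{0:T})$. It contains the joint law of the direct effects $Y_t-X_t$. Because $X_\tau=Y_\tau(\infty)$, it also contains the joint law of the potential outcomes at adoption. If $\phi$ is strictly increasing in a continuous scalar shock, as in \eqref{eq:Y}, the rank of $U_t$ is the conditional rank of $X_t$. The whole path $Y_{0:T}(\infty)$ is then a known function of the target vector.

\subsection{Identification}

Write $\E_1$ and $\P_1$ for expectation and probability given $\tau<\infty$. Fix integers $n,q\ge0$ with $n+q+1\le J$. Define the state, the history, the future window, and the baseline by
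\[
S_j=(\alpha,X_{\tau+j},Y_{\tau+j}),\quad H_j=(\tau,Y_{0:\tau+j}),\quad W_j=Y_{\tau+j:\tau+j+q},\quad B=Y_{0:t_0-1}.
\]
Let $K$ be the transition operator of $S_j$. A function $u$ of the state is \emph{null} if $u(\alpha,X_t,Y_t)=0$ almost surely on $\{\tau\le t\}$ for every $t\le T$.

\begin{assumption}[Completeness and persistence]\label{as:complete}
For all bounded measurable $u$ and $v$:
\begin{enumerate}
\item[(a)] If $\E_1[u(S_j)\mid H_j]=0$ for all $j\le n$, then $u$ is null.
\item[(b)] If $Ku$ is null, then $u$ is null.
\item[(c)] If $Ku-u$ is null, then $u$ differs from a bounded function of $\alpha$ by a null function.
\item[(d)] If $\E_1[v(\alpha)\mid B]=0$, then $v(\alpha)=0$ almost surely under $\P_1$.
\end{enumerate}
\end{assumption}

Parts (a) and (d) are relevance conditions. Parts (b) and (c) play the role of \eqref{eq:roots}: no feature of the state is forgotten in one period, and only $\alpha$ is permanent. Effects need not decay to zero. Without a fixed effect, (c) and (d) are not needed.

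A class of bounded functions is \emph{determining} if its integrals determine a finite measure.

\begin{assumption}[Bridge functions]\label{as:bridge}
There are determining classes $\mathcal V$ of functions of $\alpha$ and $\mathcal U$ of functions of $(\alpha,x)$ with the following property. For each $u\in\mathcal V\cup\mathcal U$, some bounded $b$ satisfies $\E_1[b(W_j)\mid S_j]=u(S_j)$ for all $j\le n+1$.
\end{assumption}

The functions $b$ are unknown. Remark \ref{rem:examples} verifies both assumptions in a Gaussian model with continuous fixed effects, and in a class with unknown nonlinear dynamics.

We call $P$ and the law of $(\alpha,B)$ under $\P_1$ the \emph{untreated part} of a structure. Recovering it involves no treated outcome. Baseline periods follow a mixture of Markov chains, as studied by \citet{KS09} and \citet{HS12}. Later outcomes of never-treated units measure their fixed effects, and the law among the treated follows by subtraction. The next theorem takes this part as given. Theorem \ref{thm:generic} includes its recovery.

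\begin{theorem}[Nonparametric identification]\label{thm:general}
Let two structures satisfy Assumption \ref{as:markov} and have the same law of $(\tau,Y_{0:T})$ and the same untreated part. Suppose the first satisfies Assumption \ref{as:bridge} and the second satisfies Assumption \ref{as:complete}. Then they have the same law of $(\tau,\alpha,X_{1:T},Y_{0:T})$ among treated units.
\end{theorem}

The idea is that we never observe $X_t$ after adoption, but we know how to forecast it, since its conditional law is $P_\alpha(Y_{t-1},\cdot)$. Under (b), a function of the state is determined by its forecast. Any function of later outcomes with the right forecast is therefore an unbiased measurement of the corresponding function of $X_t$. Time homogeneity carries this measurement back to the adoption date, where the forecast itself is distorted by selection.

\begin{remark}[A four-period formula]
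Suppose there is no fixed effect and outcomes take $m$ values. Suppose also that the $m^2\times m^2$ table of $(Y_{\tau-1},Y_\tau)$ against $(Y_{\tau+1},Y_{\tau+2})$ is nonsingular. For each $x$, solve the observable linear system
\[
\E_1\left[b_x(Y_{\tau+1},Y_{\tau+2})\mid Y_{\tau-1},Y_\tau\right]=P(Y_\tau,x).
\]
Then
\[
\P_1\left(Y_\tau(\infty)=x,\ Y_\tau=y\right)=\E_1\left[b_x(Y_\tau,Y_{\tau+1})\1\{Y_\tau=y\}\right].
\]
Indeed, the table is a product $AKG$ of square matrices. Here $A$ is the joint law of $(Y_{\tau-1},Y_\tau)$ and $S_0$, and $G$ is the law of two successive outcomes given the state. The system reads $AKGb_x=AK\1\{X=x\}$, so $Gb_x=\1\{X=x\}$.
\end{remark}

\subsection{Generic identification with discrete outcomes}

Let outcomes take values in $\{1,\dots,m\}$, with $m\ge2$, and let $\alpha$ take values in $\{1,\dots,r\}$. By Assumption \ref{as:markov}(a), we may write
\[
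K_a(x,y;x',y')=P_a(y,x')\,\Gamma_a(y'\mid x,y,x').
\]
The \emph{law of motion} $\theta=(P_a,\Gamma_a)_{a\le r}$ ranges over a product of simplices $\Theta$. A structure also specifies the law of $(\alpha,Y_0)$ and the probabilities
\[
\P(\tau=t,\,Y_t=y\mid \alpha,\,Y_{0:t-1},\,X_t,\,\tau\ge t).
\]
These describe both selection and the dependence between potential outcomes at adoption.

\begin{assumption}[Panel length and types]\label{as:types}
$t_0\ge2r+2$, $J\ge(2r-1)m+4$, and the matrix $[\P_1(\alpha=a,B=h)]_{a,h}$ has rank $r$.
\end{assumption}

The rank condition says that the baseline remains informative about type among the treated. It is vacuous if $r=1$, and it does not involve $Y_\tau$.

\begin{theorem}[Generic global identification]\label{thm:generic}
There is an open set $\Theta_*\subset\Theta$ of full Lebesgue measure, depending only on $m$ and $r$, with the following property. Consider any structure with $\theta\in\Theta_*$ that satisfies Assumptions \ref{as:markov} and \ref{as:types}. Its law of $(\tau,\alpha,X_{1:T},Y_{0:T})$ is identified, up to relabeling of types, among all structures satisfying Assumption \ref{as:markov} with $m$ outcome values and at most $r$ types.
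\end{theorem}

The set $\Theta_*$ is given explicitly in Appendix \ref{sec:pf-generic}. The dependence at adoption may be of any form, including degenerate forms such as monotone response. If every unit is eventually treated and every type occurs, the rank condition holds automatically on $\Theta_*$. In that case there is no condition on the adoption rule either.

\section{Estimation and asymptotics}\label{sec:est}

\subsection{Linear model}

The proof of Theorem \ref{thm:linear} gives a two-step estimator. First, estimate $\rho_Y$ and $(\rho_{\delta k})$ by instrumental variables from \eqref{eq:AH} and \eqref{eq:IV}. The instruments are fixed bounded functions of $Y_0$ and of $Y_{0:g+p-1}$ for which the two population systems are nonsingular. Such functions exist under Assumption \ref{as:rank} and \eqref{eq:roots}. Second, replace the cumulants of observed variables by sample cumulants in the remaining identities of Appendix \ref{sec:pf-linear}.

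\begin{theorem}[Estimation in the linear model]\label{thm:est-linear}
Under the conditions of Theorem \ref{thm:linear}(i), the resulting estimator of any finite set of moments of $(\alpha,U_{1:T},\delta_{0:T-g},Y_{0:T},Y_{0:T}(\infty))$ in any cohort $g$ is $\sqrt N$-consistent and asymptotically normal. The law of this vector can be estimated consistently in the weak topology.
\end{theorem}

This covers the variance of the effects and the covariance of the potential outcomes at each horizon. There is also a substitute for Tweedie's formula that needs no Gaussianity. For $p=1$, iterated expectations give
\[
\E_1[\delta_j\mid H_j]=\frac{\E_1[Z_{\tau+j+1}-Z_{\tau+j+2}\mid H_j]}{\rho_\delta(1-\rho_\delta)},\qquad j\le J-2 .
\]
The posterior mean of a unit's current effect is thus an ordinary regression function.

\subsection{Discrete outcomes and empirical Bayes}

Let $\mu$ be the law of $(\tau,\alpha,X_{1:T},Y_{0:T})$, and let $\pi(\mu)$ be the implied law of $O=(\tau,Y_{0:T})$. Let $\widehat\pi$ be the empirical law of $O_1,\dots,O_N$. Choose $\widehat\mu$ to minimize $\|\pi(\cdot)-\widehat\pi\|$ over the compact set of laws generated by structures with $m$ outcome values and at most $r$ types. For the trajectory $\delta_i=(Y_{it}-X_{it})_{t=1}^T$, the empirical Bayes estimate is $\widehat\delta_i=\E_{\widehat\mu}[\delta_i\mid O_i]$. We set it to zero if the conditioning event has fitted probability zero.

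\begin{theorem}[Parametric rate and bounded regret]\label{thm:est-discrete}
Under the conditions of Theorem \ref{thm:generic}, there is a constant $C$, depending on the true structure, such that for all $N$, after relabeling types,
\[
\E\|\widehat\mu-\mu\|^2\le\frac CN,
\qquad
\sum_{i=1}^N\E\|\widehat\delta_i-\delta_i\|^2-\sum_{i=1}^N\E\left\|\E_\mu[\delta_i\mid O_i]-\delta_i\right\|^2\le C .
\]
\end{theorem}

The oracle here knows the adoption rule and the dependence between potential outcomes. The bound implies ratio optimality at each such structure.

\section{Tests and limitations}\label{sec:tests}

\subsection{Tests}

Theorem \ref{thm:est-linear} provides asymptotically normal statistics for three hypotheses. Independent effects require $\Cov(\delta_0,U_g\mid\tau=g)=0$ and zero correlation under $F_{U\varepsilon}$. Exogenous timing requires $\E[U_t\mid\tau=g]=0$ for $t\le g$.

The third test checks the model itself. Under common timing, the recovered shock $U_{t_0}$ must have the law $F_U$ found in untreated periods. The proof never uses this fact, so each cumulant of $U_{t_0}$ gives an overidentifying restriction. The test asks whether removing the persistent component from treated outcomes leaves something distributed as an untreated outcome.

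\subsection{Limitations}

The results concern treated units, and units may not foresee future shocks. In the linear model, a permanent unit-specific component of the effect falls under the negative part of Theorem \ref{thm:linear}. Theorem \ref{thm:general} relies on high-level conditions, which we prove generic only in the discrete case. With continuous outcomes, we give rates for moments but not for the distribution. Finally, the rates are not uniform near the structures at which identification fails.

\section{Conclusion}\label{sec:conc}

A law of motion for individual treatment effects is an identifying restriction. It can replace both the independence of effects from shocks and the exogeneity of adoption dates. In the linear model, under rank conditions, the only obstacles are effects that mimic the transitory shock or the fixed effect. With discrete outcomes, failure is confined to a null set of laws of motion. Outcomes recorded after an event thus carry information about what would have happened at the event.

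\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}\label{sec:proofs}

\subsection{Linear model}\label{sec:pf-linear}

Write $k_V$ for the cumulant generating function of a vector $V$. By Assumption \ref{as:linear}(c), every such function below exists near zero, also within a cohort, and determines the law. We use Kotlarski's argument in the following form. If $V_0,V_1,V_2$ are independent and $\E V_2=0$, then
\begin{equation}\label{eq:kot}
\frac{\partial}{\partial s'}k_{(V_0+V_1,\,V_0+V_2)}(s,s')\Big|_{s'=0}=k_{V_0}'(s).
\end{equation}
So the law of the two sums determines the laws of $V_0$ and $V_1$.

\begin{proof}[Proof of Theorem \ref{thm:linear}(i)]
The identities below hold in every structure satisfying Assumption \ref{as:linear}. Assumption \ref{as:rank} is used only to show that certain observable variables are linearly independent. Competing structures therefore need not satisfy it.

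\emph{Step 1: $\rho_Y$ and $F_U$.} Periods 1 and 2 are untreated, so
\begin{equation}\label{eq:AH}
\E[\Delta Y_2\mid Y_0]=\gamma_2+\rho_Y\E[\Delta Y_1\mid Y_0].
\end{equation}
By Assumption \ref{as:rank}(a), this determines $\rho_Y$ and $\gamma_2$. Put $\bar Z_t=Y_t-\rho_YY_{t-1}$. Applying \eqref{eq:kot} to $(\bar Z_1,\bar Z_2-\gamma_2)=(\alpha+U_1,\alpha+U_2)$ gives $F_U$.

\emph{Step 2: the autoregressive coefficients.} Let $\E_g$ denote expectation given $\tau=g$, and put $u_j=U_{g+j}$. Since $\{\tau=g\}\in\F_g$, the conditional laws in Assumption \ref{as:linear}(a,b) remain valid within the cohort at all dates after $g$. Let $H=Y_{0:g+p-1}$, let $d_j=(\delta_j,\dots,\delta_{j-p+1})'$, and let $L$ be the companion matrix of \eqref{eq:delta}. Then
\[
\E_g[d_j\mid H]=L^{j-p+1}\E_g[d_{p-1}\mid H],\qquad j\ge p-1 .
\]
Condition \eqref{eq:roots} says that $L$ and $L-I_p$ are nonsingular.

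For $j\ge p+1$, define the observable $c_j=\E_g[\Delta\bar Z_{g+j}\mid H]-\E_g[\Delta\bar Z_{g+j}]$. Both $u_j$ and $u_{j-1}$ have mean zero given $H$, so $c_j=\E_g[\Delta\delta_j\mid H]-\E_g[\Delta\delta_j]$. Hence
\begin{equation}\label{eq:IV}
c_{2p+1}=\sum_{k=1}^p\rho_{\delta k}\,c_{2p+1-k},
\end{equation}
and
\[
(c_{2p},\dots,c_{p+1})'=L^p(L-I_p)\left(\E_g[d_{p-1}\mid H]-\E_g[d_{p-1}]\right).
\]
For the cohort in Assumption \ref{as:rank}(b), the regressors in \eqref{eq:IV} are thus linearly independent. This determines $(\rho_{\delta k})$. In particular, every observationally equivalent structure satisfies \eqref{eq:roots}.

\emph{Step 3: time effects.} Suppose $\P(\tau=\infty)>0$, as otherwise there is nothing to prove. Since $\{\tau=\infty\}\in\F_{t_1}$, for $t\ge t_1+2$ and every cohort $g$ we have
\[
\E_g[\Delta\bar Z_t]-\E[\Delta\bar Z_t\mid\tau=\infty]=\E_g[\Delta\delta_{t-g}].
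\]
The last $p$ of these values form the vector $L^{T-g-p}(L-I_p)\E_g[d_{p-1}]$. This determines $\E_g[d_{p-1}]$, and so every $\E_g[\delta_j]$. The shock $U_t$ has mean zero in the whole population, which gives
\[
\gamma_t=\E[\bar Z_t]-\E[\bar Z_1]-\sum_{g\le t}\P(\tau=g)\E_g[\delta_{t-g}].
\]
From now on, $Z_t=\bar Z_t-\gamma_t$ is observable.

\emph{Step 4: the joint law of the innovations.} Within a cohort $g$, define for $j\ge p$
\[
Q_j=Z_{g+j}-\sum_{k=1}^p\rho_{\delta k}Z_{g+j-k}=\kappa\alpha+V_j,
\qquad
V_j=u_j+\varepsilon_j-\sum_{k=1}^p\rho_{\delta k}u_{j-k}.
\]
The variable $V_{p+1}$ involves event times $1,\dots,p+1$, and $V_{2p+2}$ involves event times $p+2,\dots,2p+2$. So $\alpha$, $V_{p+1}$, and $V_{2p+2}$ are independent, and \eqref{eq:kot} gives the law of $\kappa\alpha$ in the cohort.

The pair $(V_{p+1},V_{2p+1})$ is independent of $\alpha$. Its cumulant generating function therefore follows from that of $(Q_{p+1},Q_{2p+1})$ by subtraction. The two components share only event time $p+1$. With $k_*$ the cumulant generating function of $(U+\varepsilon,U)$ under $F_{U\varepsilon}$,
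\[
k_{(V_{p+1},V_{2p+1})}(s,s')=k_*(s,-\rho_{\delta p}s')+k_*(s',0)+\sum_{l=1}^pk_U(-\rho_{\delta l}s)+\sum_{l=1}^{p-1}k_U(-\rho_{\delta l}s').
\]
The sums are known from Step 1. Setting $s'=0$ gives $k_*(\cdot,0)$. Since $\rho_{\delta p}\neq0$, the identity then gives $k_*$ near the origin, and hence $F_{U\varepsilon}$.

\emph{Step 5: the law at adoption.} Fix any cohort $g$ and put $\xi=(\alpha,u_0,\dots,u_{p-1})'$. Then
\[
(Q_p,\dots,Q_{2p})'=\Lambda\xi+\eta,
\qquad
(\Lambda\xi)_j=\kappa\alpha-\sum_{l=j}^{p-1}\rho_{\delta,p+j-l}\,u_l,\quad j=0,\dots,p .
\]
Here $\eta$ is a known linear function of $(u_j,\varepsilon_j)_{p\le j\le2p}$. It is independent of $(H,\xi)$, and its law is known from Step 4. Subtracting its cumulant generating function gives the law of $(H,\Lambda\xi)$.

The matrix $\Lambda$ is nonsingular. Its last row determines $\alpha$ because $\kappa\ne0$. Rows $p-1,\dots,0$ then determine $u_{p-1},\dots,u_0$ in turn because $\rho_{\delta p}\ne0$. So the law of $(H,\xi)$ is identified. This vector determines $U_t=Z_t-\alpha$ for $t<g$ and $\delta_j=Z_{g+j}-\alpha-u_j$ for $j<p$. All later innovations are independent of it and i.i.d.\ with law $F_{U\varepsilon}$. This identifies the whole law in cohort $g$.

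On $\{\tau=\infty\}$, we have $Z_T=\alpha+U_T$ with $U_T$ independent of $(\alpha,Y_{0:T-1})$. One more subtraction gives the law for never-treated units.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(ii)]
Let $\zeta$ be uniform and independent of $\F_T$. For treated units, choose $\wt R$ as a function of $(I,Y_\tau,\zeta)$ so that $(\wt R,Y_\tau)$ has the desired law given $I$. Then $(I,\wt R)$ has the law of $(I,R)$.

If $\rho_{\delta p}=0$, set $\wt U_\tau=\wt R$ and $\wt\delta_0=\delta_0+R-\wt R$. Equation \eqref{eq:delta} still holds, because $\delta_0$ does not enter it. Otherwise $\kappa=0$, and we set
\[
\wt\alpha=\wt R,\qquad \wt U_t=U_t+R-\wt R\quad(t<\tau),\qquad \wt\delta_j=\delta_j+R-\wt R\quad(j\ge0).
\]
Equation \eqref{eq:delta} still holds, because its coefficients sum to one. In both cases, leave everything else unchanged, including all never-treated units. Then \eqref{eq:Y} holds with the same $(\tau,Y_{0:T})$.

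Let $\wt\F_t$ be generated by $\wt\alpha$, $Y_{0:t}$, $\wt U_{1:t}$, and the events $\{\tau=s\}$ for $s\le t$. On $\{\tau\ge t\}$, Assumption \ref{as:linear}(a) is a property of the law of $(\tau,\wt\alpha,Y_{0:\tau-1},\wt U_\tau)$, read as $(\tau,\wt\alpha,Y_{0:T})$ when $\tau=\infty$. That law is unchanged. On $\{\tau<t\}$, the date-$t$ innovations are unchanged, and $\wt\F_{t-1}$ is contained in $\F_{t-1}\vee\sigma(\zeta)$. So (a) and (b) hold there too. Parts (c) and (d) are immediate.

Finally, $\wt\delta_0$ equals $Y_\tau-\wt R$ minus a function of $I$. Its mean does not depend on the coupling. The conditional covariance of $Y_\tau$ and $\wt R$ is zero under the independent coupling. Under the comonotone coupling it is nonnegative, and positive wherever both conditional laws are nondegenerate. These two couplings give different variances.
\end{proof}

\subsection{Nonseparable model}

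\begin{proof}[Proof of Theorem \ref{thm:general}]
Tildes refer to the second structure. Conditioning on each cohort shows that, in either structure, $(S_j)$ is a time-homogeneous Markov chain with respect to $(\F_{\tau+j})$.

Take $u\in\mathcal V\cup\mathcal U$, and let $b$ be its bridge in the first structure. Let $\wt u(s)$ be the expectation of $b(W_0)$ for the chain with kernel $\wt K$ started at $s$. This function is bounded. For $j\le n+1$ and bounded $f$, the Markov property and the equality of observed laws give
\begin{equation}\label{eq:star}
\wt\E_1[f(H_j)\wt u(S_j)]=\wt\E_1[f(H_j)b(W_j)]=\E_1[f(H_j)b(W_j)]=\E_1[f(H_j)u(S_j)].
\end{equation}
We show that $\wt u-u$ is null. Throughout, null refers to the second structure.

\emph{Step 1: the fixed effect.} Let $v\in\mathcal V$ and $j\le n$. Apply \eqref{eq:star} at $j+1$ and at $j$ with the same $f(H_j)$. The right sides agree, since $v$ depends only on $\alpha$. Therefore
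\[
\wt\E_1\left[f(H_j)(\wt K\wt v-\wt v)(S_j)\right]=0 .
\]
By Assumption \ref{as:complete}(a), $\wt K\wt v-\wt v$ is null. By (c), $\wt v-w$ is null for some bounded function $w$ of $\alpha$. Now apply \eqref{eq:star} at $j=0$ to functions of $B$. Because the untreated parts agree,
\[
\wt\E_1[f(B)w(\alpha)]=\E_1[f(B)v(\alpha)]=\wt\E_1[f(B)v(\alpha)].
\]
By (d), $w(\alpha)=v(\alpha)$ almost surely. So \eqref{eq:star} holds with $v$ on both sides. Take $f\ge0$ and use that $\mathcal V$ is determining. It follows that $(\alpha,H_j)$ has the same law in both structures for $j\le n+1$.

\emph{Step 2: the counterfactual.} Let $u\in\mathcal U$, and put $Pu(a,y)=\int u(a,x)P_a(y,dx)$. For $j\le n$,
\begin{align*}
\wt\E_1[f(H_j)\wt u(S_{j+1})]
&=\E_1[f(H_j)u(S_{j+1})]
=\E_1[f(H_j)Pu(\alpha,Y_{\tau+j})]\\
&=\wt\E_1[f(H_j)Pu(\alpha,Y_{\tau+j})]
=\wt\E_1[f(H_j)u(S_{j+1})].
\end{align*}
The four equalities use \eqref{eq:star}, Assumption \ref{as:markov}(a), Step 1, and Assumption \ref{as:markov}(a) again. Thus $\wt\E_1[\wt K(\wt u-u)(S_j)\mid H_j]=0$ for all $j\le n$. By (a), $\wt K(\wt u-u)$ is null. By (b), $\wt u-u$ is null. Since $\mathcal U$ is determining, \eqref{eq:star} shows that $(S_j,H_j)$ has the same law in both structures for $j\le n+1$.

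\emph{Step 3: the kernel.} For any bounded function $u$ of the state and $j\le n$, Step 2 gives
\[
\wt\E_1[f(H_j)\wt Ku(S_j)]=\E_1[f(H_j)u(S_{j+1})]=\E_1[f(H_j)Ku(S_j)]=\wt\E_1[f(H_j)Ku(S_j)].
\]
By (a), $\wt Ku-Ku$ is null. Let $u$ range over a countable determining class. Then the two kernels agree at almost every state visited in the second structure. The laws of $(S_0,H_0)$ agree, so the laws of the entire paths agree by induction on time.
\end{proof}

\begin{remark}[Continuous examples]\label{rem:examples}
We use Wiener's theorem: if $f$ is integrable with a nowhere vanishing Fourier transform, $u$ is bounded, and $u*f=0$, then $u=0$ almost everywhere. In both examples, null means zero Lebesgue almost everywhere.

\emph{A Gaussian model with fixed effects.} Take \eqref{eq:Y}--\eqref{eq:delta} with $p=1$, no time effects, $\tau\equiv t_0\ge3$, and $0<|\rho_Y|,|\rho_\delta|<1$. Let $F_{U\varepsilon}$ be any nondegenerate Gaussian law. Let $(\alpha,\delta_0)$ be $\F_0$-measurable with a positive density given $Y_0$. Set $n=0$ and $q=2$.

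The posterior of $(\alpha,\delta_0)$ given $H_0$ is an exponential family with natural parameter proportional to $(\sum_{t\le t_0}Z_t,\,Z_{t_0})$. With $(Y_0,Y_{t_0})$ fixed, this parameter ranges over $\R^2$. Uniqueness of Laplace transforms gives Assumption \ref{as:complete}(a), and (d) follows likewise. For fixed $\alpha$, $Ku$ is a Gaussian convolution composed with an affine bijection, which gives (b). The chain is a stable Gaussian vector autoregression and converges in total variation, which gives (c).

For the bridges, $(Z_{\tau+j+1},Z_{\tau+j+2})$ is a nonsingular linear function of $(\alpha,\delta_j)$ plus independent Gaussian noise, and $X_{\tau+j}=Y_{\tau+j}-\delta_j$. Each complex exponential of $(\alpha,X_{\tau+j})$ is therefore the conditional mean of a multiple of a complex exponential of $W_j$.

\emph{Nonlinear dynamics with selection.} Omit the fixed effect, and let $X_t=\phi(Y_{t-1})+U_t$ and $\delta_j=\psi(\delta_{j-1})+\varepsilon_j$. Let $\phi$ and $\psi$ be $C^2$ diffeomorphisms of $\R$, with the first two derivatives of $\psi^{-1}$ bounded. Let $(U,\varepsilon)$ be bivariate Laplace, with characteristic function $(1+s'\Sigma s)^{-1}$ for any positive definite $\Sigma$. Take $t_0=t_1\ge2$, and suppose
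\[
\P(\tau=t_0,\,Y_{t_0}\in dy\mid\F_{t_0-1},X_{t_0}=x)=\omega(x,y)\,dy
\]
for some positive bounded $\omega$. Set $n=0$ and $q=1$. Wiener's theorem applied to $u(\cdot,y)\omega(\cdot,y)$ gives (a), and applied in the plane it gives (b).

The characteristic function of $U+\varepsilon$ is $(1+cs^2)^{-1}$ for some $c>0$. For compactly supported $h\in C^2$, put $h_y(z)=h(y-\psi^{-1}(z))$. Then $b(y,y')=(h_y-ch_y'')(y'-\phi(y))$ is a bounded bridge for $h(x)$.
\end{remark}

\subsection{Discrete outcomes}\label{sec:pf-generic}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Define the $m\times m$ matrices $M_a(y,y')=[K_a(x,y;x',y')]_{x,x'}$. Let $\iota$ be the column of ones and $e_y$ the $y$th unit column.

\emph{Step 1: the generic set.} Let $\Theta_*$ consist of the $\theta$ with all entries positive such that:
\begin{enumerate}
\item[(G1)] The numbers $z_a=P_a(1,1)$ are distinct.
\item[(G2)] Each $m^2\times m^2$ matrix $K_a$ is nonsingular.
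\item[(G3)] For each $a$ and $y$, the columns $M_a(y,y')\iota$, $y'=1,\dots,m$, are linearly independent.
\item[(G4)] For each $y$, the matrices $M_a(y,y)$, $a=1,\dots,r$, have pairwise disjoint spectra.
\item[(G5)] For each $a$ and $y'$, the rows $\ell_aM_a(1,y)M_a(y,y')$, $y=1,\dots,m$, are linearly independent. Here $\ell_a$ is the left Perron vector of $M_a(1,1)$, scaled to sum to one.
\end{enumerate}
These conditions require finitely many real analytic functions to be nonzero on the connected interior of $\Theta$. For (G4) the functions are resultants. For (G5), analyticity holds because the Perron eigenvalue is simple. It suffices to show that none of the functions vanishes identically. By continuity, we may check this at boundary points.

Condition (G1) is clear. For (G2) and (G3), take the deterministic transition $(x',y')=(y,x)$. Then $K_a$ is a permutation matrix and $M_a(y,y')\iota=e_{y'}$. For (G4), take $P_a$ uniform and $\Gamma_a(y\mid x,y,x')=c_a\1\{x=x'\}$ with distinct $c_a\in(0,1)$. Then $M_a(y,y)=(c_a/m)I_m$. For (G5), take $P_a=I_m$ and $\Gamma_a$ uniform, so that $M_a(y,y')=\iota e_y^\top/m$. The dominant eigenvalue of $M_a(1,1)$ is still simple, so $\ell_a$ is continuous at this point, with value $e_1^\top$. The rows in (G5) are $e_y^\top/m^2$. Hence $\Theta_*$ is open and has full measure.

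Now fix a structure as in the theorem, and any observationally equivalent competitor. If the competitor has fewer than $r$ types, add types of probability zero.

\emph{Step 2: the untreated part.} Put $w_a=\P(\alpha=a,Y_1=1)$, which is positive. No unit is treated through period $2r+1$. So for $k=0,\dots,2r-1$,
\begin{equation}\label{eq:prony}
\P(Y_1=\dots=Y_{k+1}=1)=\sum_aw_az_a^k .
\end{equation}
Two measures with at most $r$ atoms each coincide if they share these $2r$ moments, by the Vandermonde determinant. So the competitor has the same $(w_a,z_a)$ after relabeling. Equation \eqref{eq:prony} also shows that the rank condition in Assumption \ref{as:types} is automatic when all types occur and $\tau<\infty$ almost surely. Next, for $k=0,\dots,r-1$,
\[
\P(Y_1=\dots=Y_{k+1}=1,\,Y_{k+2}=y,\,Y_{k+3}=y')=\sum_aw_az_a^kP_a(1,y)P_a(y,y').
\]
This Vandermonde system determines $P_a(1,y)P_a(y,y')$. Summing over $y'$ and dividing gives $P_a$.

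Let $E$ be either $\{Y_0=y\}$, with $t=0$, or $\{\tau=\infty,Y_{0:t_1}=h\}$ for a history $h$ ending in $y$, with $t=t_1$. For $k=0,\dots,r-1$,
\[
\P(E,\,Y_{t+1}=\dots=Y_{t+k+1}=1)=\sum_a\P(E,\alpha=a)P_a(y,1)z_a^k .
\]
This determines $\P(E,\alpha=a)$. We obtain the population law of $(\alpha,B)$ and the entire law on $\{\tau=\infty\}$. Subtraction gives the law of $(\alpha,B)$ among treated units. The two structures thus have the same untreated part.

\emph{Step 3: the future spans the state.} Set $d=rm^2$, $q=(r-1)m+1$, and $n=rm+2$, so that $n+q+1\le J$. Let $G(s,w)$ be the probability that $W_0=w$ when the chain starts at $s$. We claim that $\rank G=d$.

The column span of $G$ includes the probabilities of shorter outcome sequences. Consider $k+1$ copies of $y$ followed by $y'$, where $k\le(r-1)m$. The corresponding column vanishes at states whose current outcome is not $y$. Its block at type $a$ and current outcome $y$ is
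\[
M_a(y,y)^kM_a(y,y')\iota .
\]
Fix $a$. Combine these columns over $k$, using the coefficients of the product $\chi$ of the characteristic polynomials of $M_{a'}(y,y)$ for $a'\ne a$. By the Cayley--Hamilton theorem, the blocks of the other types vanish. By (G4), $\chi(M_a(y,y))$ is nonsingular. By (G3), varying $y'$ spans the block $(a,y)$. This proves the claim. In particular, the true structure satisfies Assumption \ref{as:bridge}, with indicator functions as $\mathcal V$ and $\mathcal U$.

\emph{Step 4: the past spans the state, for every law at adoption.} Let $A$ have rows indexed by $(j,h)$, $j\le n$, and entries $A((j,h),s)=\P_1(H_j=h,S_j=s)$. We claim that $\rank A=d$.

Put $\nu_a(x)=\P_1(\alpha=a,X_{\tau+1}=x,Y_{\tau+1}=1)$. Every type occurs among the treated and $K_a$ is positive. So the row $\nu_a$ is positive, whatever the law at adoption. For $k\le rm-1$, sum the rows of $A$ with $j=k+3$ over the histories in which
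\[
Y_{\tau+1}=\dots=Y_{\tau+k+1}=1,\qquad Y_{\tau+k+2}=y,\qquad Y_{\tau+k+3}=y' .
\]
The sum is supported on states with current outcome $y'$. Its block at type $a$ is
\[
\nu_aM_a(1,1)^kM_a(1,y)M_a(y,y').
\]
Fix $a$, and let $\lambda_a$ be the Perron eigenvalue of $M_a(1,1)$. Combine these rows over $k$, using the coefficients of
\[
\chi(z)=(z-\lambda_a)^{-1}\prod_{a'=1}^r\det\left(zI_m-M_{a'}(1,1)\right),
\]
a polynomial of degree $rm-1$. The blocks of the other types vanish. Moreover, $\chi(M_a(1,1))$ equals $\chi(\lambda_a)$ times the Perron projection, and $\chi(\lambda_a)\neq0$ by simplicity and (G4). The Perron projection sends the positive row $\nu_a$ to a positive multiple of $\ell_a$. By (G5), varying $y$ spans the block $(a,y')$. This proves the claim.

\emph{Step 5: the competitor.} The following matrices are observable:
\[
\Omega=[\P_1(H_j=h,W_j=w)]=AG,\qquad \Omega^+=[\P_1(H_j=h,W_{j+1}=w)]=AKG .
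\]
The matrix $K$ is block diagonal with $r$ positive, stochastic, nonsingular blocks. Steps 3 and 4 therefore give
\begin{equation}\label{eq:ranks}
\rank\Omega=\rank\Omega^+=d,\qquad\rank(\Omega^+-\Omega)=d-r .
\end{equation}
The competitor also has $d$ states, and it satisfies $\Omega=\wt A\wt G$ and $\Omega^+=\wt A\wt K\wt G$. So $\wt A$, $\wt G$, and $\wt K$ have rank $d$, and $\wt K-I_d$ has rank $d-r$.

Full rank of $\wt A$ gives Assumption \ref{as:complete}(a). It also shows that every state is visited, so only the zero function is null. Full rank of $\wt K$ gives (b). The kernel of $\wt K-I_d$ has dimension $r$ and contains all functions of $\alpha$, which gives (c). Part (d) follows from Step 2 and Assumption \ref{as:types}. Theorem \ref{thm:general} now applies, and Step 2 has already covered the never-treated units.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem \ref{thm:est-linear}]
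Compare Taylor coefficients in the identities of Appendix \ref{sec:pf-linear}. Each moment of the latent vector is then a rational function of finitely many expectations of observables. The only divisions are by the probabilities of the observed values of $\tau$, the two instrumental variable determinants, $\kappa$, and $\rho_{\delta p}$. All of these are nonzero. The observables involved have finite variance by Assumption \ref{as:linear}(c). The central limit theorem and the delta method give the first claim.

For the second, enumerate the moments as $m_1,m_2,\dots$, with estimates $\widehat m_l$. Among laws $\nu$ with all moments finite, choose one that comes within $1/N$ of minimizing
\[
\sum_l2^{-l}\min\{1,|m_l(\nu)-\widehat m_l|\}.
\]
At the true law, this criterion tends to zero in probability. So every moment of the chosen law converges in probability to its true value. Every subsequence then has a further subsequence along which all moments converge almost surely. The true law is determined by its moments, so weak convergence in probability follows.
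\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est-discrete}]
We first show that every law $\wt\mu$ in the model satisfies, after relabeling,
\begin{equation}\label{eq:lip}
\|\wt\mu-\mu\|\le C\epsilon,\qquad\epsilon=\|\pi(\wt\mu)-\pi(\mu)\| .
\end{equation}
The left side is bounded, so it suffices to consider small $\epsilon$. All constants depend only on the true structure.

By compactness and uniqueness in \eqref{eq:prony}, the relabeled $(\wt w_a,\wt z_a)$ tend to $(w_a,z_a)$ uniformly as $\epsilon\to0$. The Jacobian of \eqref{eq:prony} is a confluent Vandermonde matrix with rescaled columns. It is nonsingular because the $z_a$ are distinct and the $w_a$ are positive. So these parameters differ by $O(\epsilon)$. The rest of Step 2 in Appendix \ref{sec:pf-generic} solves nonsingular linear systems and divides by positive numbers. Hence the untreated parts, and the laws on $\{\tau=\infty\}$, differ by $O(\epsilon)$.

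Let $\sigma_k$ denote the $k$th largest singular value. By \eqref{eq:ranks}, $\sigma_d(\wt\Omega)$, $\sigma_d(\wt\Omega^+)$, and $\sigma_{d-r}(\wt\Omega^+-\wt\Omega)$ are bounded away from zero for small $\epsilon$. The entries of $\wt A$ and $\wt G$ lie in $[0,1]$, and $\sigma_k(M_1M_2M_3)\le\|M_1\|\sigma_k(M_2)\|M_3\|$. Therefore
\[
\sigma_d(\wt A),\qquad\sigma_d(\wt K),\qquad\sigma_{d-r}(\wt K-I_d)
\]
are bounded away from zero. So is the $r$th singular value of the competitor's matrix in Assumption \ref{as:types}.

Each implication in Assumption \ref{as:complete} thus holds for the competitor in quantitative form: an error $O(\epsilon)$ in the premise gives an error $O(\epsilon)$ in the conclusion. Now repeat the proof of Theorem \ref{thm:general}, taking $f$, $u$, and $v$ to be indicators. There are finitely many of these, and their bridges are fixed. Equation \eqref{eq:star} holds up to $O(\epsilon)$. Step 1 shows that the laws of $(\alpha,H_j)$ differ by $O(\epsilon)$, and Step 2 shows the same for $(S_j,H_j)$. Step 3 gives $\|\wt K-K\|=O(\epsilon)$. This proves \eqref{eq:lip}.

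By the definition of $\widehat\mu$, we have $\|\pi(\widehat\mu)-\pi(\mu)\|\le2\|\widehat\pi-\pi(\mu)\|$. Since $\E\|\widehat\pi-\pi(\mu)\|^2\le1/N$, the first bound follows.

Units are independent, so the conditional mean of $\delta_i$ given all the data is $\E_\mu[\delta_i\mid O_i]$. The excess risk therefore equals
\[
\sum_{i=1}^N\E\left\|\widehat\delta_i-\E_\mu[\delta_i\mid O_i]\right\|^2 .
\]
The trajectories are bounded, and $O_i$ takes finitely many values. On each value with positive true probability, the two posterior means differ by at most $C\|\widehat\mu-\mu\|$. The sum is at most $C^2N\,\E\|\widehat\mu-\mu\|^2$, which is bounded.
\end{proof}

\end{document}
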